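# Singular limiting distributions for linear learning models with two learning rates

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In the two-operator learning model of Bush and Mosteller [4], the response probability moves on $[0,1]$ according to

$$P[x_{n+1}=\lambda_1x_n+\theta_1\mid x_n]=\varphi(x_n),\qquad P[x_{n+1}=\lambda_2x_n\mid x_n]=1-\varphi(x_n).\tag{1}$$

Here $\theta_1,\theta_2\in(0,1)$ are the learning rates, $\lambda_e=1-\theta_e$, and

$$\varphi\in C^2([0,1]),\qquad 0<\varphi<1.\tag{2}$$

We also consider a model in which a trial may be neutral. On $[-1,1]$ let

$$x_{n+1}=\lambda_ex_n+\theta_e\eta,\tag{3}$$

where $(e,\eta)$ is drawn independently on each trial. The index $e$ is $1$ with probability $r\in(0,1)$ and is $2$ otherwise. Given $e$, the reinforcement $\eta$ is $-1,0,1$ with probabilities $c_e,1-2c_e,c_e$, where $0\le c_e\le\frac14$. For $c_e=\frac14$ it is the average of two fair signs.

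In both models the law of $x_n$ tends to a limit $\nu$ that does not depend on the initial state (Karlin [10], Norman [16]). For (1), Norman [15] showed that, under a bound on $\varphi'$, $\nu$ is asymptotically normal when the rates tend to $0$ in a fixed ratio. He obtained an infinite convolution of geometric laws when only $\theta_1$ tends to $0$. These are weak limits, and they leave open whether $\nu$ has a density.

In model (1) put $r=\int\varphi\,d\nu$, so that in either model $r$ is the long-run frequency of the rate $\theta_1$. Let $\chi=-r\log\lambda_1-(1-r)\log\lambda_2$. A model is *supercritical* if its entropy per trial exceeds $\chi$, as happens for all sufficiently small rates.

Much is known in favor of a density in this case. For the Bernoulli convolution ($\theta_1=\theta_2$, $\varphi\equiv\frac12$), Erdős [6] found one at almost every small rate, and it has long been expected that every small rate has one. For (1) with constant $\varphi$, Saglietti, Shmerkin and Solomyak [20] proved absolute continuity at almost every supercritical pair of rates. Almost-everywhere results for variable $\varphi$ are in [1], and explicit algebraic examples are in [11] and [22].

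The known supercritical exceptions are sparse. They come from Pisot numbers [2], [5], from certain other algebraic units [17], and from curves near the critical boundary [14]. Dense $G_\delta$ sets of singular measures were found in [13] and [21] by varying a projection or the translations, with the contraction ratios held fixed. We know of no earlier example in which singular ratios are dense in a supercritical open set, or tend to $1$ while the probabilities stay fixed.

We show that with two rates both things happen. Write $\dim\nu$ for the least Hausdorff dimension of a Borel set carrying $\nu$.

* Theorem 1 concerns (3) with any irrational $r$. We have $\dim\nu<1$ at a dense set of rational pairs in the whole square $(0,1)^2$, and $\nu$ is singular at a dense $G_\delta$ set of pairs. Thus self-similar measures with fixed weights and fixed points can be singular with all contraction ratios arbitrarily close to $1$. In the sense of category they usually are.
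* Theorem 2 concerns (1), when $\varphi$ is an irrational constant or is analytic with $\varphi(0)\ne\varphi(1)$. The second case includes every nonconstant linear $\varphi$. The same two conclusions hold on an open set of rates which contains all pairs with $\lambda_2^2<(1-\varphi(0))^3$ or $\lambda_1^2<\varphi(1)^3$. So "almost every" in [20] cannot be improved to an open dense set.
* Theorem 3 concerns (1) in the whole square. Arbitrarily near any pair of rates there is a pair at which $\dim\nu<1$ for some smooth $\varphi$, as uniformly close as we please to a prescribed constant. This $\varphi$ depends on the rates.

We do not decide whether (1), with $\varphi$ fixed, can be singular as both rates tend to $0$.

The three proofs share one idea. The rates can be chosen so that along a typical sequence of trials the numerators of $\lambda_1$ and $\lambda_2$ cancel. The position after $n$ trials then carries entropy at most $n\chi+O(\log n)$, however large the entropy of the trials is. This is an estimate of the kind Brofferio [3] used for random rational affine maps. To get strictly below $n\chi$ we regard the numbers of trials of the two kinds as a directed path in the plane, and show that the final position reveals something about this path. The tests used for Theorems 1 and 3 are modeled on the proof of strong disorder for directed polymers in dimension $1+1$ (Lacoin [12]). The exponent $3$ in Theorem 2 corresponds to Junk's exponent $1+2/d$ for polymers [9].

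**2. Lemmas 1, 2 and 3.** The letters $C,c$ denote positive constants which may change from line to line. In both models a trial applies a map $x\mapsto\lambda_ex+\theta_e\eta$ with $\eta\in\{-1,0,1\}$. A *word* $w$ is a finite sequence of trials in order of occurrence. We write $|w|$ for its length, $n_1(w)$ for the number of trials with $e=1$, $f_w$ for the composite map, and $\Lambda(w)$ for the slope of $f_w$. The word formed by the first $k$ trials is $w^k$. Put $\lambda_-=\min_e\lambda_e$ and $\lambda_+=\max_e\lambda_e$.

Let $T$ be the transition operator of (1). By the ergodic theorem for regular distance diminishing models ([16], Chapter 3),

$$\Big\|T^nu-\int u\,d\nu\Big\|_{\rm Lip}\le Ce^{-cn}\|u\|_{\rm Lip}.\tag{4}$$

Since the maps contract and $\log\varphi$, $\log(1-\varphi)$ are Lipschitz, the probability $\pi_w(x)$ of the word $w$ from the state $x$ satisfies

$$\pi_w(x)\le C\pi_w(y),\tag{5}$$

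with $C$ locally uniform in the rates. If $h=\sum_{n\ge0}T^n(\varphi-r)$, then $n_1(w^k)-rk+h(x_k)$ is a martingale with bounded increments. The inequalities of Doob and Azuma give, from any initial state,

$$E\max_{k\le n}|n_1(w^k)-rk|\le Cn^{1/2},\qquad P[|n_1(w^k)-rk|\ge t]\le Ce^{-ct^2/k}.\tag{6}$$

In model (3) the trials are independent, and (6) holds as well.

The first lemma is a form of Garsia's entropy criterion [7]. We write $H$ for Shannon entropy.

LEMMA 1. *Let $w$ be the word formed by $n$ trials of the stationary process. If $H(f_w)<n\chi$ for some $n$, then $\dim\nu<1$.*

PROOF. Let $g_1,g_2,\dots$ be the maps given by successive blocks of $n$ trials. This sequence is stationary and ergodic, by (4) or by independence. Let $q$ be the law of $g_1$, let $H=H(g_1)$, and fix a small $\epsilon>0$. With probability tending to $1$ as $k\to\infty$, we have $\prod_{i\le k}q(g_i)\ge e^{-k(H+\epsilon)}$, and $g_k\circ\cdots\circ g_1$ has slope at most $e^{-k(n\chi-\epsilon)}$. At most $e^{k(H+\epsilon)}$ sequences satisfy the first condition.

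Since $x_{kn}$ has law $\nu$, there are sets $E_k$ with $\nu(E_k)\to1$, each a union of at most $e^{k(H+\epsilon)}$ intervals of length at most $2e^{-k(n\chi-\epsilon)}$. The set $\limsup E_k$ carries $\nu$ and has dimension at most $(H+\epsilon)/(n\chi-\epsilon)$. ∎

Call a pair of rates *balanced for $r$* if there are integers $A,B\ge2$ and $a_e,b_e\in\mathbb Z$ with

$$\lambda_e=A^{-a_e}B^{-b_e},\qquad ra_1+(1-r)a_2>0,\qquad rb_1+(1-r)b_2>0.\tag{7}$$

For example, $\lambda_1=2^{19}/3^{12}$ and $\lambda_2=3^{41}/2^{65}$, which both exceed $0.986$, are balanced for $41/53<r<65/84$.

For a balanced pair let $a(w)$ and $b(w)$ be the sums of $a_e$ and $b_e$ over the trials of $w$. Let $U(w)$ and $V(w)$ be the maxima of $-a(u)$ and $-b(u)$ over all prefixes $u$ of $w$, including the empty word and $w$ itself. Put

$$Q(w)=\Lambda(w)^{-1}A^{U(w)}B^{V(w)}.\tag{8}$$

LEMMA 2. *Suppose the rates are balanced for the frequency $r$ of the model. Then $Q(w)$ and $Q(w)f_w(0)$ are integers, and from any initial state*

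$$P\big[\sup_k\,(U(w^k)+V(w^k))\ge t\big]\le Ce^{-ct}.\tag{9}$$

*If $w$ is formed by $n\ge2$ trials of the stationary process, then $(\Lambda(w),Q(w))$ takes at most $Cn^3$ values, and*

$$E\log Q(w)\le n\chi+C,\qquad H(f_w)\le H(f_w(0)\mid Q(w))+C\log n.\tag{10}$$

PROOF. If $w=uv$, then $Q(w)\Lambda(v)=A^{a(u)+U(w)}B^{b(u)+V(w)}$ is an integer. Because $\theta_e=1-\lambda_e$, the number $f_w(0)$ is an integer combination of the slopes $\Lambda(v)$ of suffixes. This proves the first assertion.

By (6) and (7), $P[a(w^k)\le-t]\le Ce^{-c(t+k)}$ for $t\ge0$, and likewise for $b$. Summation over $k$ gives (9). Each of $n_1(w),U(w),V(w)$ takes at most $Cn$ values, and $f_w$ is determined by $\Lambda(w)$ and $f_w(0)$. Now (10) follows from (8) and (9). ∎

LEMMA 3. *Let $\theta^0\in(0,1)^2$ and let $r\in(0,1)$ be irrational. For arbitrarily large $v$ there are an open interval $J\ni r$, whose endpoints are fractions with denominators between $v$ and $2v$, and a rational pair $\theta$ within $Ce^{-cv}$ of $\theta^0$, which is balanced for every frequency in $J$. Moreover $A\equiv3$ and $B\equiv1\pmod 6$, and $\lambda_1,\lambda_2$ are multiplicatively independent.*

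PROOF. Let $u/v$ be a convergent of the continued fraction of $r$, and let $u'/v'$ be its mediant with the preceding convergent. Then $v\le v'\le2v$ and $|uv'-u'v|=1$, and $r$ lies in the open interval $J$ between these fractions. Choose $A\equiv3$ and $B\equiv1\pmod6$ nearest to

$$A^0=(\lambda_1^0)^{-u}(\lambda_2^0)^{-(v-u)},\qquad B^0=(\lambda_1^0)^{-u'}(\lambda_2^0)^{-(v'-u')}.$$

Both numbers exceed $e^{cv}$, so $\log(A/A^0)$ and $\log(B/B^0)$ are $O(e^{-cv})$.

The vectors $(u,v-u)$ and $(u',v'-u')$ form a basis of $\mathbb Z^2$. Let $(a_e,b_e)$ be the coordinates of the $e$th unit vector in this basis. They are at most $2v$ in absolute value, and $\lambda_e^0=(A^0)^{-a_e}(B^0)^{-b_e}$. Hence $\lambda_e=A^{-a_e}B^{-b_e}$ is within $Cve^{-cv}$ of $\lambda_e^0$.

For $r'\in J$ the vector $(r',1-r')$ has positive coordinates in the basis, which is (7). Finally, $A$ and $B$ are multiplicatively independent, and so $\lambda_1$ and $\lambda_2$ are too. ∎

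For rational $r=i/j$, condition (7) forces $\lambda_1^i\lambda_2^{j-i}\le\frac14$. Small balanced rates therefore need an irrational frequency or one with a large denominator.

We also use an observation from [18]. *In either model, the pairs of rates at which $\nu$ is singular form a $G_\delta$ set.* Indeed, $\nu$ depends weakly continuously on the rates, by uniqueness. It is singular if and only if, for each $k$, some open set of length less than $1/k$ has mass greater than $1-1/k$. For each $k$ this is an open condition.

**3. Lemma 4 and Theorem 1.** We need an exponential moment for a doubly lacunary sum. The martingale structure used here is that of Gundy and Varopoulos [8].

LEMMA 4. *Suppose $A,B\ge2$ and some prime divides $A$ but not $B$. Let $\mathcal B$ be a finite nonempty set of integers $A^aB^b$ with $a,b\ge0$. Put $\Psi(x)=\sum_{\xi\in\mathcal B}\cos2\pi\xi x$ and $t=\frac16|\mathcal B|^{-1/2}$. Then $\int_0^1e^{t\Psi}dx\le2$.*

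PROOF. For martingale differences $d_i$ and $q\ge2$, Rio's inequality [19] states that $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$. Let $\Psi_a$ be the sum of the terms of $\Psi$ with a given $a$. It is a function of $A^ax\bmod1$. Its conditional expectation given $A^{a+1}x\bmod1$ is zero, because $A$ divides no power of $B$. So the $\Psi_a$, in reverse order, are martingale differences.

In the same way $\Psi_a(x/A^a)$ is a sum of martingale differences $\cos2\pi B^bx$, and it has the same distribution as $\Psi_a$. Two applications of the inequality give $\|\Psi\|_q\le q|\mathcal B|^{1/2}$ for $q\ge2$, and the case $q=1$ follows from orthogonality. Therefore $\int e^{t\Psi}\le\sum_{q\ge0}(e/6)^q<2$. ∎

THEOREM 1. *Consider model (3), with $c_1,c_2\in[0,\frac14]$ and $r$ fixed.*

(a) *Suppose the rates are balanced for $r$, some prime divides $A$ but not $B$, and either $AB$ is odd or $c_1,c_2<\frac14$. Then $\dim\nu<1$.*

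(b) *If $r$ is irrational, then $\dim\nu<1$ for a set of rational pairs dense in $(0,1)^2$, and $\nu$ is singular for a dense $G_\delta$ set of pairs in $(0,1)^2$.*

PROOF. Part (b) follows from (a), Lemma 3 and the last paragraph of Section 2.

For (a), put $r_1=r$, $r_2=1-r$ and $m_e(y)=1-2c_e+2c_e\cos2\pi y$. The transform $\hat\nu(\xi)=\int e^{2\pi i\xi x}d\nu$ satisfies

$$\hat\nu(\xi)=\sum_e r_e\,m_e(\theta_e\xi)\,\hat\nu(\lambda_e\xi).\tag{11}$$

Consequently $\hat\nu(\xi)=E\prod_{k\ge1}m_{e_k}(\theta_{e_k}\lambda_{e_1}\cdots\lambda_{e_{k-1}}\xi)$. All factors are nonnegative, so $\hat\nu\ge0$. A factor vanishes only if $c_e=\frac14$ and its argument lies in $\frac12+\mathbb Z$. Our hypotheses exclude this for integer $\xi$. The arguments decrease geometrically, so $\hat\nu(\xi)>0$ at every integer.

Let $M$ and $N$ be large integers, and put $\gamma=(AB)^M$. Let $\mathcal W$ be the set of sequences $u$ of indices $e$ such that

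$$1\le|u|\le N,\qquad U(u),V(u)\le M,\qquad |n_1(u)-r|u||\le MN^{1/2}.$$

Write $\pi(u)$ for the probability of $u$. By (6) and (9) we can fix $M$, independently of $N$, so that $\sum_{u\in\mathcal W}\pi(u)\ge N/2$. Let $\mathcal B=\{\gamma/\Lambda(u):u\in\mathcal W\}$. This set is of the kind considered in Lemma 4, and $|\mathcal B|\le CN^{3/2}$.

Fix $\xi\in\mathcal B$, and iterate (11) along each branch until the argument of $\hat\nu$ is at most $\gamma$. Suppose $u\in\mathcal W$ and $\gamma/\Lambda(u)=\xi$. The branch that reads $u$ backwards stops exactly at $\gamma$. Its successive arguments are the integers $\gamma/\Lambda(u')$, with $u'$ a prefix of $u$. Each factor $m_e$ on this branch is evaluated at a difference of two such integers, and so equals $1$. The other branches contribute nonnegative amounts. Summing over $\xi$, we obtain

$$\int\Psi\,d\nu=\sum_{\xi\in\mathcal B}\hat\nu(\xi)\ge\hat\nu(\gamma)\sum_{u\in\mathcal W}\pi(u)\ge cN.\tag{12}$$

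The Lipschitz constant of $\Psi$ is at most $CN^{3/2}\lambda_-^{-N}$. Fix an integer $K$ such that, for large $N$ and $n=KN$, this is at most $\lambda_+^{-n}$. Let $w$ be formed by $n$ trials of the stationary process, and put $S=f_w(0)$ and $Q=Q(w)$. Since $|S-x_n|\le\lambda_+^n$, (12) gives $E\Psi(S)\ge cN-1$. Since $Q\ge\lambda_+^{-n}$, the function $t\Psi$ varies by at most $1$ on intervals of length $1/Q$. By Lemma 4,

$$\sum_{y\in Q^{-1}\mathbb Z\cap[-1,1]}e^{t\Psi(y)}\le CQ.$$

By Lemma 2, $S$ lies in the index set of this sum. For any variable $S$ with values in a finite set, Jensen's inequality gives $H(S)+Eg(S)\le\log\sum_ye^{g(y)}$. Apply this conditionally on $Q$, with $g=t\Psi$. As $t\ge cN^{-3/4}$, (10) yields

$$H(f_w)\le n\chi+C\log N-cN^{1/4}.$$

This is less than $n\chi$ for large $N$, and Lemma 1 applies. ∎

Let $r$ be irrational. By the Kuratowski–Ulam theorem there is a residual set of ratios $\zeta>0$ for each of which $\nu$ is singular at $(\theta,\zeta\theta)$ for a residual set of $\theta$. Along such a ray there are arbitrarily small $\theta$ at which $\nu$ is at the greatest possible total variation distance from every nondegenerate normal law.

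**4. Theorem 2.** We return to model (1), and put

$$Z_L=\sum_{|w|=L}\pi_w(0)^3\Lambda(w)^{-2},\qquad \Omega=\Big\{(\theta_1,\theta_2):\lim_{L\to\infty}Z_L^{1/L}>1\Big\}.\tag{13}$$

By (5), $Z_{L+L'}\ge C^{-3}Z_LZ_{L'}$. So the limit exists and equals $\sup_L(C^{-3}Z_L)^{1/L}$, and $\Omega$ is open. The two constant words show that $\Omega$ contains all pairs with $\lambda_2^2<(1-\varphi(0))^3$ or $\lambda_1^2<\varphi(1)^3$. For $\varphi\equiv r$, membership in $\Omega$ means

$$r^3\lambda_1^{-2}+(1-r)^3\lambda_2^{-2}>1.\tag{14}$$

THEOREM 2. *Consider model (1), with $\varphi$ satisfying (2).*

(a) *If a pair in $\Omega$ is balanced for its own frequency $r=\int\varphi\,d\nu$, then $\dim\nu<1$.*

(b) *Suppose $\varphi$ is an irrational constant, or is real analytic on $[0,1]$ with $\varphi(0)\ne\varphi(1)$. Then $\dim\nu<1$ for a set of rational pairs dense in $\Omega$, and $\nu$ is singular for a dense $G_\delta$ subset of $\Omega$.*

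PROOF OF (a). We find rare words that are cheap to describe, and cut the sequence of trials at their occurrences.

Sort the words of length $L$ by their slope and by the dyadic size of $\pi_w(0)$. There are $O(L^2)$ classes. By (13) there is $\kappa>0$ such that, for all large $L$, some class $\mathcal R$, with slope $\Lambda$ and probabilities in $[\pi,2\pi)$, satisfies

$$|\mathcal R|\,\pi^3\Lambda^{-2}\ge e^{4\kappa L}.\tag{15}$$

From any state, the next $L$ trials form a word of $\mathcal R$ with probability at least $\beta=|\mathcal R|\pi/C$, by (5). Put $m=L\lceil L/\beta\rceil$ and $G=\log(1/\Lambda)-\log|\mathcal R|$. Then $\log m\le CL$. By (15), $2G\ge4\kappa L-3\log(|\mathcal R|\pi)$, and so for large $L$

$$G\ge\tfrac32\log m+\kappa L.\tag{16}$$

Let $w$ be formed by $n=Lm$ trials of the stationary process. Divide it into $L$ stretches of length $m$, and divide each stretch into slots of length $L$. Let $\tau_i$ be the first slot of the $i$th stretch that contains a word of $\mathcal R$. If there is none, let $\tau_i$ be the empty word placed at the end of the stretch. This happens with probability at most $e^{-L}$. We have

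$$w=w_0\tau_1w_1\cdots\tau_Lw_L,$$

where each $w_i$ has length at most $2m$ and begins at a stopping time.

Record which $\tau_i$ are empty, and record $|w_i|$, $n_1(w_i)$, $U(w_i)$ and $V(w_i)$ for each $i$. An integer variable $X$ has entropy at most $\log(1+E|X|)+C$. Thus $|w_i|$ costs at most $\log m+C$. By (6) and the strong Markov property, $n_1(w_i)-\lfloor r|w_i|\rfloor$ costs at most $\frac12\log m+C$. By (9), $U(w_i)$ and $V(w_i)$ have bounded means and so cost at most $C$. The whole record has entropy at most $(L+1)(\frac32\log m+C)$.

Given the record, Lemma 2 leaves at most $2Q(w_i)$ possibilities for $f_{w_i}$, and $E\log Q(w_i)\le E\log(1/\Lambda(w_i))+C$. For a nonempty $\tau_i$ there are $|\mathcal R|=e^{-G}/\Lambda$ possibilities. The slopes of all the pieces multiply to $\Lambda(w)$, and $E\log(1/\Lambda(w))=n\chi$. Hence

$$H(f_w)\le n\chi+(L+1)(\tfrac32\log m+C)-LG(1-e^{-L}).$$

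By (16) the right side is at most $n\chi-\kappa L^2+O(L)$. Lemma 1 completes the proof. ∎

PROOF OF (b). It is enough to show that pairs balanced for their own frequency are dense. For constant $\varphi$ this is Lemma 3.

Suppose $\varphi$ is analytic. We first check that $r$ is an analytic function of the rates. Let $\mathcal O$ be the complex $\delta$-neighborhood of $[0,1]$, with $\delta$ so small that $\varphi$ is bounded and holomorphic on it. For complex rates near a given real pair, both maps send $\mathcal O$ into a fixed compact subset of $\mathcal O$. So $T$ is a compact operator on the bounded holomorphic functions on $\mathcal O$, and depends holomorphically on the rates. We have $T1=1$. At real rates the eigenvalue $1$ is algebraically simple, by (4). Its spectral projection $u\mapsto(\int u\,d\nu)1$ is therefore analytic in the rates, and so is $r$.

Stationarity of the mean gives

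$$\theta_1\int(1-x)\varphi\,d\nu=\theta_2\int x(1-\varphi)\,d\nu.$$

Thus $r\to\varphi(0)$ as $\theta_1\to0$ with $\theta_2$ fixed, and $r\to\varphi(1)$ as $\theta_2\to0$ with $\theta_1$ fixed. So $r$ is not constant, and hence is not constant on any open set.

Every open set therefore contains a pair $\theta^0$ at which $r$ is a quadratic irrational. Apply Lemma 3 there. The number $r(\theta^0)$ is at distance at least $cv^{-2}$ from the endpoints of $J$, while $|r(\theta)-r(\theta^0)|\le Ce^{-cv}$. For large $v$ we get $r(\theta)\in J$, as required. ∎

For example, take the maps $(2x+1)/3$ and $x/2$ with probabilities $\frac25$ and $\frac35$. They satisfy (7) with $A=2$ and $B=3$, and the left side of (14) is $1.008$. So $\dim\nu<1$, although the ratio of entropy to $\chi$ is about $1.16$. For irrational $r$ close to $\frac25$, and on a neighborhood of these rates, $\nu$ is absolutely continuous almost everywhere by [20], and singular on a dense $G_\delta$.

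Theorem 2 also applies in the second regime of [15]. Let $\varphi$ be as in (b). For a residual set of $\theta_2$ with $\lambda_2^2<(1-\varphi(0))^3$, the law $\nu$ is singular along a sequence $\theta_1\to0$.

**5. Theorem 3.** When both rates are small they lie outside $\Omega$, and model (1) lacks the positivity used in (12). We obtain a substitute by perturbing $\varphi$ at random.

THEOREM 3. *Suppose the rates are balanced for $r\in(0,1)$, and $\lambda_1,\lambda_2$ are multiplicatively independent. For every $\delta>0$ there is a $\varphi\in C^\infty([0,1])$ satisfying (2) and $|\varphi-r|<\delta$ for which model (1) has $\dim\nu<1$.*

*Consequently, given any pair of rates, any constant in $(0,1)$ and any $\delta>0$, there are rates within $\delta$ of that pair, and a smooth $\varphi$ uniformly within $\delta$ of that constant, such that $\dim\nu<1$.*

PROOF. The second assertion follows from the first and Lemma 3. If $1/\lambda_1$ and $1/\lambda_2$ are both integers, then $\lambda_1+\lambda_2<1$ and $\nu$ is carried by a Cantor set of dimension less than $1$. So assume that some prime $\ell$ divides the numerator of some $\lambda_e$.

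Let $P_0$ denote the stationary model with $\varphi\equiv r$, and $\nu_0$ its limiting distribution. Write $\|y\|$ for the distance from $y$ to $\mathbb Z$. We shall use the bound

$$\nu_0\{x:\|\xi x\|\le\rho\}\le C\rho^{c}\qquad(\xi\ge1,\ \rho>0).\tag{17}$$

To prove it, choose $L$ with $\lambda_+^L<\frac13$. An interval of length at most $\frac13$ misses the image of $[0,1]$ under one of the two constant words of length $L$. Iterating this fact gives $\nu_0(I)\le C|I|^c$ for all intervals $I$. Now write $\nu_0$ as a mixture of its images under maps $f_w$ with $\lambda_-\le\xi\Lambda(w)\le1$. In each image the event in (17) pulls back to a bounded number of intervals of length at most $C\rho$.

*Step 1: choice of a frequency.* Put $Y(w)=f_w(0)/\Lambda(w)$, so that

$$Y(w^k)=\theta_1\sum_{i\le k,\ e_i=1}\Lambda(w^i)^{-1}.$$

Let $\gamma=A^aB^b$ with $a,b\in\mathbb Z$. Under $P_0$ we have $a(w^k),b(w^k)\to\infty$, so $\gamma Y(w^k)\bmod1$ is eventually constant. Let $q(\gamma)$ be the probability that the constant is $0$. By (9), $q(\gamma)\to1$ as $a,b\to\infty$.

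If $a$ and $b$ are large, then $\gamma$ and $\gamma\theta_1/\lambda_1$ are integers. The conditional probability of the same event, given $e_1=e$, is then $q(\gamma/\lambda_e)$. We claim that some such $\gamma$ satisfies

$$\Delta=q(\gamma/\lambda_1)-q(\gamma/\lambda_2)\ne0.\tag{18}$$

Otherwise $q(\gamma)=q(\gamma/\lambda_1)=q(\gamma/\lambda_2)$ for all large $a,b$. Fix one sequence of trials along which $a(w^k),b(w^k)\to\infty$. For $\gamma_0$ a large power of $AB$, we get $q(\gamma_0)=q(\gamma_0/\Lambda(w^k))\to1$, so $q(\gamma_0)=1$.

The prime $\ell$ divides $AB$, so $Y(w^k)$ converges $\ell$-adically. Since $q(\gamma_0)=1$, the law of the limit has bounded support in $\mathbb Q_\ell$. This support is mapped into itself by $y\mapsto(y+\theta_1)/\lambda_1$ and by $y\mapsto y/\lambda_2$. One of these maps expands $\ell$-adic distances, so the support is a single point fixed by both. But their fixed points are $-1$ and $0$. This proves the claim, and we fix $\gamma$ as in (18).

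*Step 2: the perturbation.* We shall fix large integers $M,K,K_1,K_2$, in this order, and then let $N\to\infty$. Put

$$n=KN,\qquad \epsilon=N^{-1/8},\qquad D=(AB)^{\lceil K_1\log N\rceil},\qquad R=N^{K_2}.$$

Divide $\mathbb R/\mathbb Z$ into $R$ equal cells, and give them independent fair signs $s$. Let $g_s$ be the resulting step function. Let $\tilde g_s$ be a smooth periodic function, with $|\tilde g_s|\le1$ and $|\tilde g_s'|\le CR^2$, which equals $g_s$ at distance at least $R^{-2}$ from the endpoints of the cells. Define

$$\varphi_s(x)=r+\epsilon\,\tilde g_s(\gamma x).$$

For this model,

$$\Big|\log\frac{\pi_w(x)}{\pi_w(y)}\Big|\le C\epsilon\sum_{k\ge0}\min(1,R^2\lambda_+^k)\le C\epsilon\log N.\tag{19}$$

So for large $N$ a change of initial law changes the probability of a word by a factor of at most $2$. The conditional probability of $e=1$ is always within $\epsilon$ of $r$. Hence Azuma's inequality gives (9) and (10) with constants independent of $s$ and $N$, where $\chi$ is that of the perturbed model.

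Let $\mathcal B$ be the set of *integers* of the form $\gamma/\Lambda(u)$ with $1\le|u|\le N$ and $|n_1(u)-r|u||\le MN^{1/2}$. Then $|\mathcal B|\le CN^{3/2}$. Put $\Psi_s(y)=\sum_{\xi\in\mathcal B}g_s(\xi y)$. Let $\mathcal E_s$ be the set of $y$ for which the points $\xi y$, $\xi\in\mathcal B$, lie in distinct cells and

$$|\Psi_s(y)|\ge|\Delta|\epsilon N/8.$$

Hoeffding's inequality gives, for each fixed $y$,

$$P[y\in\mathcal E_s]\le2e^{-cN^{1/4}}.\tag{20}$$

*Step 3: the process often ends in $\mathcal E_s$.* Draw $s$, draw $x_0$ independently from $\nu_0$, and run $n$ trials with $\varphi_s$, obtaining a word $w$. Let $u_k$ consist of the last $k$ trials, and put $\xi_k=\gamma/\Lambda(u_k)$. These numbers are distinct, and

$$\xi_kx_n=\gamma x_{n-k}+\gamma Y(u_k).\tag{21}$$

Call the path $(x_0,w)$ *good* if the following hold.

(i) $D\xi_k$ and $DY(u_k)$ are integers for $1\le k\le n$.

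(ii) $\|D(\xi-\xi')x_n\|>D/R$ whenever $\xi\ne\xi'$ have the form $\gamma/\Lambda(u)$ with $|u|\le n$, and $D\xi,D\xi'$ are integers.

(iii) The points $\gamma x_{n-k}$, $1\le k\le n$, and $\xi x_n$, $\xi\in\mathcal B$, are farther than $R^{-2}$ from the endpoints of the cells.

By Lemma 2, (i) fails with $P_0$-probability at most $CnN^{-cK_1}$. By (17), (ii) or (iii) fails with $P_0$-probability at most $Cn^4(D/R)^c$. Choose $K_1$ and then $K_2$ so that these bounds tend to $0$.

Suppose that on a good path two of the points listed in (iii) share a cell. Multiply them by $D$, and use (21), (i) and (ii). We find that they are $\gamma x_{n-k}$ and $\xi_kx_n$ for some $k$ with $\xi_k\in\mathcal B$. Their difference $\gamma Y(u_k)$ is a multiple of $1/D$, and $1/D>1/R$, so it is an integer. Conversely, if $\xi_k\in\mathcal B$ and $\gamma Y(u_k)\in\mathbb Z$, the two points coincide modulo $1$.

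We take $K$ so large that $\lambda_+^K<\lambda_-$. Then $\xi\Lambda(w)<R^{-2}$ for all $\xi\in\mathcal B$ when $N$ is large. By (iii), $\xi f_w(0)$ lies in the same cell as $\xi x_n$.

The trials of a good path thus consult distinct signs. Each has probability $r+\epsilon s_i$ or $1-r-\epsilon s_i$, where $s_i$ is the sign consulted. Averaging over $s$ shows that the law of the path agrees with $P_0$ on the set of good paths.

Given a good path, the signs are independent. An unconsulted sign has mean $0$. The sign consulted at $x_{n-k}$ has mean $\epsilon\sigma_k$, where $\sigma_k=1/r$ if the first trial of $u_k$ has $e=1$, and $\sigma_k=-1/(1-r)$ otherwise. So $\Psi_s(f_w(0))$ has conditional variance at most $|\mathcal B|$, and conditional mean $\epsilon\Sigma$, where

$$\Sigma=\sum_{k\le N}\sigma_k\,1\{\xi_k\in\mathcal B,\ \gamma Y(u_k)\in\mathbb Z\}.$$

Here multiplicative independence ensures that $\xi_k\notin\mathcal B$ for $k>N$.

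Under $P_0$ the word $u_k$ has the law of $w^k$. By Step 1,

$$E_0\big[\sigma_k1\{\gamma Y(u_k)\in\mathbb Z\}\big]\to\Delta\qquad(k\to\infty).$$

For $k\le N$, the probability that $\xi_k\notin\mathcal B$ is at most $M^{-2}$ plus a term that tends to $0$ as $k\to\infty$. We can therefore fix $M$ so that $|E_0\Sigma|\ge|\Delta|N/2$ for large $N$. Since $|\Sigma|\le CN$, it follows that $|\Sigma|\ge|\Delta|N/4$ with $P_0$-probability bounded away from $0$.

Now $|\mathcal B|=o(\epsilon^2N^2)$, so Chebyshev's inequality gives

$$P[f_w(0)\in\mathcal E_s]\ge c_0>0\tag{22}$$

for all large $N$. The probability here is over both $s$ and the path.

*Step 4: conclusion.* There are at most $Cn^3$ possible values $Q$ of $Q(w)$. By (20) and Markov's inequality, with probability tending to $1$ the signs satisfy

$$\#\big(\mathcal E_s\cap Q^{-1}\mathbb Z\cap[0,1]\big)\le(Q+1)e^{-c_1N^{1/4}}\quad\text{for all these }Q,\tag{23}$$

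for some constant $c_1>0$. By (22) we can fix $s$ so that (23) holds and $f_w(0)\in\mathcal E_s$ has probability at least $c_0/2$. By (19) this probability is at least $c_0/4$ for the stationary process with $\varphi=\varphi_s$.

For that process, describe $f_w(0)$, given $Q(w)$, by first stating whether it belongs to $\mathcal E_s$. Then (23) and (10) give

$$H(f_w)\le n\chi+C\log N-\tfrac14c_0c_1N^{1/4}.$$

For large $N$ this is less than $n\chi$. Also $\epsilon<\delta$, and $\varphi_s$ satisfies (2). Lemma 1 finishes the proof. ∎
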